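\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\BB}{\mathbb B}
\newcommand{\LL}{\mathbb L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\risk}{\mathfrak R}
\newcommand{\eps}{\varepsilon}

\title{Minimax estimation of low rank density matrices\\ from $O(mr)$ adaptively chosen Pauli measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

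\begin{abstract}
An $m\times m$ density matrix of rank $r$ has order $mr$ parameters. Yet a list of Pauli observables chosen in advance needs at least order $mr\log(m/r)$ entries to identify it, even without noise. We show that the logarithm disappears, with no loss of accuracy, when the observables are chosen sequentially. Without noise, $3mr$ Pauli expectation values determine every state of rank $r$. In the Binomial observation model, where each of $n$ observables is measured $K$ times, we find the minimax rate over all adaptive schemes in every Schatten $p$-norm with $p<\infty$, up to constants depending only on $p$. With $\tau=m/\sqrt{nK}$, the rate is $\min\{\tau r^{1/p},\tau^{1-1/p},1\}$ if $n\ge C_0mr$, and $\min\{\tau+m/n,1\}^{1-1/p}$ if $n\le mr/16$. There is no condition on $K$ or on the eigenvalues of the state. In the operator norm the bounds agree up to a factor $\log 2r$. In particular, trace norm error $\epsilon$ is attained with $O(mr)$ observables and $O(m^2r^2/\epsilon^2)$ copies, and both orders are optimal.
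\end{abstract}

\noindent\textbf{Keywords:} quantum state tomography, low rank, Schatten $p$-norms, adaptive design.

\section{Introduction}

Write $\HH_m$ for the real vector space of $m\times m$ Hermitian matrices. The state of a system of $b$ qubits is a \emph{density matrix}, that is, an element of $\cS_m:=\{S\in\HH_m:S\succeq0,\ \tr S=1\}$ with $m=2^b$. \emph{Quantum state tomography} (QST) estimates an unknown state $\rho$ from measurements on independent copies of the system. We are mainly interested in the class
\[
\cS_{m,r}:=\{S\in\cS_m:\rank S\le r\}.
\]
In Pauli tomography, the experimenter sets up $n$ two-outcome Pauli observables and measures each of them on $K$ copies. Each observable thus yields a noisy value of one of the $m^2$ coefficients of $\rho$ in the Pauli basis. There are two costs, the number $n$ of settings and the number $nK$ of copies. Xia \cite{Xia} stresses that settings are the more expensive resource, and asks how few of them are needed.

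The known answers come from compressed sensing. Gross et al.\ \cite{GLFBE} recovered a state of rank $r$ from $O(mr\log^2m)$ random Pauli coefficients. For exact data, Gross \cite{Gross} improved this to $O(mr\log m)$, and he used stabilizer states to show that the logarithm is necessary for such designs. Error bounds for noisy data were derived in \cite{Liu,FGLE} from the restricted isometry property, with $n\gtrsim mr\log^6m$. See \cite{GKKT} for the case in which all coefficients are measured. Minimax rates in Schatten norms were studied in \cite{KX,XK,Xia}. For i.i.d.\ uniform observables, \cite{Xia} proves the lower bound
\begin{equation}\label{eq:rate}
\frac{mr^{1/p}}{\sqrt{nK}}\wedge\Big(\frac m{\sqrt{nK}}\Big)^{1-1/p}\wedge1
\end{equation}
in the Schatten $p$-norm. It also shows that a Dantzig estimator attains \eqref{eq:rate} up to logarithmic factors. When $K$ is unrestricted, this requires $n\gtrsim mr$ for $p\le2$ and $n\gtrsim mr^2$ for $p>2$, again up to logarithmic factors.

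The first problem left by these results is whether the number of Pauli observables can be proportional to the number of parameters. The obstruction of \cite{Gross} applies to every design that is chosen before the data are seen. We prove that it does not apply to sequential designs. With $n\ge C_0mr$ adaptively chosen observables, the rate \eqref{eq:rate} is attained without logarithmic factors, for every $K$ and every finite $p$. No adaptive scheme has a better rate.

The second problem concerns $n\ll mr$. It was observed in \cite{Xia} that the unit trace makes every state approximately low rank, so that consistent estimation remains possible for $p>1$. We find the exact rate in this range. It is obtained by adding $m/n$ to the noise level $m/\sqrt{nK}$.

Our scheme reconstructs $\rho$ along a tree of nested diagonal blocks. Gluing along a tree is used for pure states by Grewal et al.\ \cite{GGHSS}. They work with Pauli \emph{basis} measurements, where one setting has $m$ outcomes and reveals $m$ coefficients. The results on few measurement bases in \cite{BKF,CK} and the adaptive methods surveyed in \cite{TS} also use many-outcome measurements. Positivity is used to complete a low rank state in \cite{BDK}, and adaptive sampling of matrix entries is studied in \cite{KS}. To our knowledge, no earlier result attains the minimax rate with $O(mr)$ Pauli observables. The main difficulty is to make the number of observables independent of the signal-to-noise ratio. Lemmas \ref{lem:geo} and \ref{lem:loc} are the new tools for this purpose. Section \ref{sec:disc} summarizes the regimes and the remaining gaps.

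\section{Background and preliminaries}

\subsection{Notations}

We write $\langle\cdot,\cdot\rangle$ for the Euclidean or Hilbert--Schmidt inner product, $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|_p$ for the Schatten $p$-norm. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order. The orthogonal projection onto a subspace $\LL$ is $\Pi_\LL$, and $\dist$ is the Euclidean or Hilbert--Schmidt distance. For $v\in\mathbb R^M$, the vector $v_\Omega$ keeps the coordinates in $\Omega$ and sets the others to zero. For a projector $U$, put
\[
U^\perp=I-U,\qquad \mathcal P_U(X)=X-U^\perp XU^\perp .
\]
The letters $C,c$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide such constants.

\subsection{Pauli basis and the adaptive Binomial observation model}

Index the $m^2$ tensor products of the $2\times2$ Pauli matrices as $W_a$, $a\in\mathbb F_2^{2b}$, in the usual way. Then $W_0=I$, $W_a^2=I$, and $W_aW_{a'}$ is a multiple of $W_{a+a'}$. Two of these matrices commute exactly when their indices are orthogonal for the standard symplectic form. The matrices $E_a=W_a/\sqrt m$ form an orthonormal basis of $\HH_m$.

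\begin{assump}[Adaptive Binomial observation model]
A \emph{query} to $a$ measures $W_a$ on $K$ fresh copies of $\rho$. The number $K^+$ of outcomes $+1$ has distribution $\mathrm{Bin}(K,(1+\langle\rho,W_a\rangle)/2)$. A \emph{scheme} makes at most $n$ queries, counting repetitions, and outputs $\hat\rho\in\HH_m$. Each query may depend on earlier outcomes and on auxiliary randomness. The scheme is \emph{nonadaptive} if its list of queries depends on the auxiliary randomness only.
\end{assump}

The \emph{answer} $(2K^+-K)/(K\sqrt m)$ to a query has mean $\langle\rho,E_a\rangle$ and variance at most $1/(Km)$. Define the minimax error
\[
\risk_p:=\inf\Big\{\epsilon:\ \text{some scheme satisfies }\sup_{\rho\in\cS_{m,r}}\PP_\rho(\|\hat\rho-\rho\|_p>\epsilon)\le\tfrac1{10}\Big\}.
\]
Let $\risk_p^{\rm na}$ be the same quantity for nonadaptive schemes. Replacing $\hat\rho$ by a nearest density matrix at most doubles the error. Throughout,
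\[
\tau:=\frac m{\sqrt{nK}}.
\]

A \emph{flag} is a chain $\{0\}=G_m\subset G_{m/2}\subset\dots\subset G_1$ of isotropic subspaces of $\mathbb F_2^{2b}$, where $G_k$ has $m/k$ elements. The commuting matrices $W_g$, $g\in G_k$, have $m/k$ joint eigenprojectors $P_x$, each of rank $k$. We call them the \emph{$k$-blocks}. For $k<k'$, each $k'$-block is the sum of $k'/k$ of the $k$-blocks. Put
\[
\cD_k(X)=\sum_xP_xXP_x,\qquad \BB_k=\cD_k(\HH_m).
\]
The space $\BB_k$ of block diagonal matrices is spanned by the $mk$ matrices $E_a$ with $a$ in the symplectic complement $G_k^\perp$. Thus $\cD_k$ is a coordinate projection in the Pauli basis. For a projector $U\in\BB_k$,
\begin{equation}\label{eq:dim}
\sum_{a\in G_k^\perp}\|UE_aU\|_2^2=\dim(U\BB_kU)=\sum_x\rank(UP_x)^2 .
\end{equation}
A \emph{random flag} is uniformly distributed over all flags. The symplectic group is transitive on nonzero vectors, so for $a\ne0$,
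\begin{equation}\label{eq:prob}
\PP(a\in G_k)\le\frac1{mk},\qquad \PP(a\in G_k^\perp)\le\frac km .
\end{equation}

\subsection{Some useful lemmas}

\begin{lemma}\label{lem:flag}
Let $X\in\HH_m$, and let $V\in\mathbb C^{m\times r}$ satisfy $V^*V=I_r$. Put $\nu_k=\sum_x\|\frac mkV^*P_xV-I_r\|_2^2$, where the sum is over the $k$-blocks. For a random flag,
\[
\E\|\cD_kX\|_2^2\le\frac km\|X\|_2^2+\frac{(\tr X)^2}m,\qquad \E\nu_k\le\frac{mr^2}{k^2}.
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:prob}. Let $\chi_x(g)$ be the eigenvalue of $W_g$ on the block $x$. Then $\frac mkP_x=\sum_{g\in G_k}\chi_x(g)W_g$ and $\sum_x\chi_x(g)\chi_x(g')=\frac mk\mathbf 1\{g=g'\}$. Hence $\nu_k=\frac mk\sum_{g\in G_k\setminus\{0\}}\|V^*W_gV\|_2^2$. Now use \eqref{eq:prob} and $\sum_a\|V^*W_aV\|_2^2=mr^2$.
\end{proof}

The next lemma is a known consequence of the theorem of Marcus, Spielman and Srivastava \cite{MSS}. The iteration is that of \cite{NOU}.

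\begin{lemma}\label{lem:part}
Let $0<\gamma\le1$.
\begin{enumerate}
\item[(a)] If $\sum_au_au_a^\top=I$ and $|u_a|^2\le\gamma$ for all $a$, the indices can be partitioned into $N\asymp1/\gamma$ sets $\Omega$, each satisfying $\sum_{a\in\Omega}u_au_a^\top\succeq c\gamma I$.
\item[(b)] For every subspace $\mathbb W\subset\mathbb R^M$ of dimension at most $\gamma M$, there is a set $\Omega$ of at most $C\gamma M$ coordinates such that $|w|^2\le C\gamma^{-1}|w_\Omega|^2$ for all $w\in\mathbb W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under the hypothesis of (a), \cite[Corollary 1.5]{MSS} gives a partition into two sets whose sums are at most $(2^{-1/2}+\sqrt\gamma)^2I$. Each sum is therefore at least $\frac12(1-5\sqrt\gamma)I$. By normalization, a family whose sum is at least $\alpha_iI$ splits into two families whose sums are at least $\alpha_{i+1}I$, where $\alpha_{i+1}=\frac12\alpha_i(1-5\sqrt{\gamma/\alpha_i})$. Start with $\alpha_0=1$ and stop at the first $h$ with $\alpha_h<100\gamma$. For $i<h$ we have $\alpha_i/4\le\alpha_{i+1}\le\alpha_i/2$. The numbers $5\sqrt{\gamma/\alpha_i}$, $i<h$, are thus at most $1/2$ and sum to at most $2$. It follows that $2^{-h}\asymp\alpha_h\asymp\gamma$, which proves (a).

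For (b), let $u_a$ be the projection of the $a$th coordinate vector onto $\mathbb W$. Split $u_au_a^\top$ into $\lceil|u_a|^2/\gamma\rceil$ equal pieces. There are at most $2M$ pieces. Apply (a) and take the coordinates that occur in the smallest part.
\end{proof}

For $2\le q<\infty$, independent centered random matrices satisfy the type 2 inequality \cite{TJ,BCL}
\begin{equation}\label{eq:type}
\E\Big\|\sum_iX_i\Big\|_q^2\le Cq\sum_i\E\|X_i\|_q^2 .
\end{equation}

\begin{lemma}\label{lem:samp}
Suppose that answers have variance at most $\sigma^2$. Let $\Phi:\BB_k\to\HH_m$ be linear, let $T\in\BB_k$, and let $\pi$ be a positive probability vector on $G_k^\perp$. Query i.i.d.\ indices $a_1,\dots,a_N$ with law $\pi$, obtain answers $Y_1,\dots,Y_N$, and put
\[
\hat\Phi=\Phi(T)+\frac1N\sum_{i=1}^N\frac{Y_i-\langle T,E_{a_i}\rangle}{\pi_{a_i}}\,\Phi(E_{a_i}).
\]
Then, for $2\le q<\infty$,
\[
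\E\|\hat\Phi-\Phi(\cD_k\rho)\|_q^2\le\frac{Cq}N\,\big(\|T-\cD_k\rho\|_2^2+mk\sigma^2\big)\max_a\frac{\|\Phi(E_a)\|_q^2}{\pi_a}.
\]
\end{lemma}

\begin{proof}
Each summand has mean $\Phi(\cD_k\rho-T)$. Its squared $q$-norm has expectation at most $\sum_a(\langle\rho-T,E_a\rangle^2+\sigma^2)\|\Phi(E_a)\|_q^2/\pi_a$. Center the summands and apply \eqref{eq:type}.
\end{proof}

\section{Minimax lower bounds}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,m_0>0$ such that the following bounds hold for all $m\ge m_0$, $1\le r\le m$, $n,K\ge1$ and $1\le p\le\infty$.
\begin{enumerate}
\item[(i)] $\risk_p\ge c\,(\tau r^{1/p}\wedge\tau^{1-1/p}\wedge1)$.
\item[(ii)] If $n\le mr/16$, then $\risk_p\ge c\,(\frac mn\wedge1)^{1-1/p}$.
\item[(iii)] If $r\le m/2$ and $n\le\frac14mr\log_2(m/r)$, then $\risk_p^{\rm na}\ge\frac12r^{1/p-1}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) extends the bound \eqref{eq:rate} of \cite{Xia} to adaptive schemes. For related trace norm bounds see \cite{FGLE,LN}. Our proof uses the Fisher information method, as in \cite{GM,NZ}. Parts (ii) and (iii) do not involve $K$. They adapt the stabilizer argument of \cite[Section III-C]{Gross}. We include the short proofs because these precise forms are needed to match the upper bounds.
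\end{remark}

\section{Adaptive estimators and optimal convergence rates}

\subsection{Exact recovery}

The reason why adaptivity helps is easiest to see without noise.

\begin{theorem}\label{thm:exact}
There is a deterministic procedure that reconstructs every $\rho\in\cS_m$ from at most $3m\rank(\rho)$ adaptively chosen exact values $\langle\rho,W_a\rangle$. It does not need to know the rank, and it uses a number of arithmetic operations polynomial in $m$.
\end{theorem}

The procedure passes from $\cD_k\rho$ to $\cD_{2k}\rho$. By positivity, the new entries lie in a known space of dimension at most $mr^2/k$, and these dimensions form a geometric series.

\subsection{Schatten $p$-norm convergence rates}

For $\delta\ge0$, consider the approximately low rank states
\[
\cS_{m,r}(\delta):=\Big\{\rho\in\cS_m:\ \lambda_i(\rho)\le\delta\text{ for }i>r,\quad \sum_{i>r}\lambda_i(\rho)\le r\delta\Big\}.
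\]
Note that $\cS_{m,r}(0)=\cS_{m,r}$ and $\cS_{m,r}(1/r)=\cS_m$. The following theorem is our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C\ge1$ with the following property. Let $1\le r\le m$, $\delta\ge0$, $K\ge1$ and $n\ge C_0mr$. There is a scheme such that, for every $\rho\in\cS_{m,r}(\delta)$, with probability at least $9/10$,
\begin{equation}\label{eq:main}
\|\hat\rho-\rho\|_p\le C\,(p\wedge\log_22r)\Big(\frac m{\sqrt{nK}}+\delta\Big)r^{1/p}\qquad\text{for all }1\le p\le\infty .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let $m\ge m_0$, $K\ge1$ and $1\le p\le\infty$, and put
\[
\psi_p=\begin{cases}
\dfrac{mr^{1/p}}{\sqrt{nK}}\wedge\Big(\dfrac m{\sqrt{nK}}\Big)^{1-1/p}\wedge1,& n\ge C_0mr,\\[3mm]
\Big(\dfrac m{\sqrt{nK}}+\dfrac mn\Big)^{1-1/p}\wedge1,& n\le mr/16 .
\end{cases}
\]
In both cases, $c\,\psi_p\le\risk_p\le C(p\wedge\log_22r)\,\psi_p$.
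\end{corollary}

\begin{remark}
The argument for Theorem \ref{thm:exact} is not stable. An error $e$ in the diagonal blocks leaves an uncertainty of order $\sqrt e$ outside the known space. Removing this square root by iterating with fresh observables would make their number grow with $K$. The scheme of Theorem \ref{thm:main}, which is specified in Section \ref{sec:main}, avoids this in four steps.
\begin{enumerate}
\item It estimates $\cD_k\rho$ for rapidly increasing $k$, and loses a constant factor at each level. The iteration within a level spends almost all of its queries inside one small set of indices. This set is unknown, but its size does not depend on $K$.
\item It uses these estimates to find a projector $U$ of rank at most $2r$ for which $U^\perp\rho U^\perp$ is at the noise level. The losses of the first step are absorbed here.
\item It estimates $\mathcal P_U\rho$ by least squares, which gives the optimal Hilbert--Schmidt error.
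\item It repeats the second step with this better estimate, which gives the other norms.
\end{enumerate}
\end{remark}

\section{Discussion}\label{sec:disc}

The results are summarized below according to the size of $n$.

\begin{enumerate}
\item If $n\le mr/16$, the minimax trace norm error is bounded below by a constant, whatever $K$ is. For $1<p<\infty$ the error is of order $(\tau+m/n)^{1-1/p}\wedge1$. Repetitions beyond $K\asymp n$ therefore do not improve the rate. For $p>2$ the bounds of \cite{Xia} in this range do not go below $\sqrt{m/n}$, while the optimal error for large $K$ is $(m/n)^{1-1/p}$.
\item If $C_0mr\le n\le\frac14mr\log_2(m/r)$, adaptivity is essential. Every nonadaptive scheme has worst-case trace norm error at least $1/2$, for all $K$. An adaptive scheme attains any small error $\epsilon$ with $n\asymp mr$ and $K\asymp mr/\epsilon^2$. By Theorem \ref{thm:lower}, neither $n$ nor $nK$ can be of smaller order.
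\item For all larger $n$, the rate \eqref{eq:rate} remains exact for finite $p$. In particular, adaptive schemes do not need the condition $n\gtrsim mr^2$ of \cite{Xia}. We make no claim about that condition for the Dantzig estimator itself.
\end{enumerate}

Three gaps remain. For $p=\infty$, our bounds differ by the factor $\log 2r$. The threshold for $n$ is located only up to a constant factor, and $C_0$ is very large. Finally, Theorem \ref{thm:main} is a statistical result: its scheme takes $r$ and $\delta$ as inputs and uses exhaustive searches, and we do not claim that it runs in polynomial time.

\section{Proofs}

\subsection{Proof of the minimax lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Fix an integer $1\le s\le r\wedge(m/2)$ and a small absolute constant $c_1$. Let $Z\in\mathbb R^{(m-s)\times s}$ have independent standard normal entries, and put
\[
F=\begin{pmatrix}I_s/\sqrt s\\ tZ\end{pmatrix},\qquad \rho=\frac{FF^\top}{\|F\|_2^2},\qquad t=c_1\frac{s\tau\wedge1}{\sqrt{ms}} .
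\]
A measurement outcome with projector $P$ has probability $f=\|PF\|_2^2/\|F\|_2^2$. As a function of a complex matrix $F$, it has gradient $2(PF-fF)/\|F\|_2^2$, of squared norm $4f(1-f)/\|F\|_2^2$. Since $\|F\|_2\ge1$, we get $\|\nabla_Zf\|_2^2\le4t^2f(1-f)$.

Condition on the auxiliary randomness, and let $L$ be the likelihood of the outcomes. The score is a sum of at most $nK$ martingale differences, so
\[
\E\|\nabla_Z\log L\|_2^2\le4t^2nK\le4c_1^2ms .
\]
Outcomes with $L=0$ cause no difficulty, because $\nabla_ZL=0$ there. Let $u$ be any function of the outcomes with $\|u\|_2=1$. Gaussian integration by parts gives $\E\langle u,Z\rangle^2=1+\E\langle u,Z\rangle\langle u,\nabla_Z\log L\rangle$. Therefore
\begin{equation}\label{eq:corr}
\E\langle u,Z\rangle^2\le2+4c_1^2ms .
\end{equation}

For $m\ge m_0$, with probability at least $0.9$ we have $\|Z\|_\infty\le2\sqrt m$ and $ms/4\le\|Z\|_2^2\le2ms$. On this event $\|F\|_2^2\le1+2c_1^2$. Suppose in addition that $\|\hat\rho-\rho\|_1\le c_1t\sqrt{ms}$. Then $\sqrt s/t$ times the lower left block of $\hat\rho$ is within $2c_1s\sqrt m$ of $Z$ in trace norm. Let $\hat Z$ be a matrix nearest to it in trace norm subject to $\|\hat Z\|_\infty\le2\sqrt m$. Then
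\[
\|\hat Z-Z\|_2^2\le\|\hat Z-Z\|_1\|\hat Z-Z\|_\infty\le16c_1ms .
\]
For small $c_1$, the direction $u=\hat Z/\|\hat Z\|_2$ then satisfies $\langle u,Z\rangle^2\ge\|Z\|_2^2-\|\hat Z-Z\|_2^2\ge ms/8$. By \eqref{eq:corr}, this has probability at most $0.1$. Hence $\|\hat\rho-\rho\|_1>c_1^2(s\tau\wedge1)$ with probability at least $0.8$.

Apply this to a $\|\cdot\|_p$-nearest point to $\hat\rho$ in $\cS_{m,s}$. H\"older's inequality for matrices of rank at most $2s$ gives $\risk_p\gtrsim s^{1/p-1}(s\tau\wedge1)$. The choice $s=r\wedge(m/2)\wedge\lceil1/\tau\rceil$ proves (i).

(ii) Let $s\le r\wedge(m/2)$ be a power of two. Draw a random flag and a uniform $s$-block $P_x$, and put $\rho=P_x/s$. Then $\langle\rho,W_a\rangle=0$ for $a\notin G_s$. The $m/s\ge2$ states belonging to one flag are at mutual distance at least $s^{1/p-1}$.

Take the smallest power of two $s\ge1\vee(4n/m)$, which is allowed since $n\le mr/16$. Couple the run on $\rho$ with a run on $I/m$ that is independent of $\rho$, so that the runs agree until a nonzero element of $G_s$ is queried. By \eqref{eq:prob}, they differ with probability at most $n/(ms)\le1/4$. The output of the second run is at distance at least $\frac12s^{1/p-1}$ from $\rho$ with probability at least $1/2$. The first run therefore has such an error with probability at least $1/4$.

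(iii) Use the same prior, with $s$ the largest power of two not exceeding $r$. The expected number of nonzero queried indices in $G_s$ is at most $n/(ms)\le\frac12\dim G_s$. With probability at least $1/2$, these indices do not span $G_s$. In that case the $m/s$ states fall into classes of size at least two, and the states in a class give the same distribution of the data. The error is then at least $\frac12s^{1/p-1}$ with conditional probability at least $1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

Fix any flag. The matrix $\cD_1\rho$ is obtained from $m$ values. Suppose that $\cD_k\rho$ is known. Let $Q_x$ be the range projector of $P_x\rho P_x$, whose rank is at most $k\wedge r$ with $r=\rank\rho$. Since $\rho\succeq0$, we have $(P_x-Q_x)\rho=0$, and so $P_x\rho P_{x'}=Q_x\rho Q_{x'}$. Hence $\cD_{2k}\rho-\cD_k\rho$ belongs to a known real subspace of dimension at most $\frac m{2k}\cdot2(k\wedge r)^2$.

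The Pauli coefficients span the dual of this subspace. Gaussian elimination selects a basis among them, and their values determine $\cD_{2k}\rho$. Let $k_*$ be the power of two in $[r,2r)$. The total number of values is at most
\[
m+\sum_{k<k_*}mk+\sum_{k\ge k_*}\frac{mr^2}k\le mk_*+\frac{2mr^2}{k_*}\le3mr,
\]
where $k$ runs over powers of two. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{sec:main}

The proof uses three lemmas, which are proved in Sections \ref{sec:geo}--\ref{sec:chain}. Let $\mathcal C_k$ be the set of positive semidefinite matrices in $\BB_k$ whose blocks have rank at most $r$. The first lemma shows that the positive matrices with approximately prescribed diagonal blocks lie near one subspace of small dimension.

\begin{lemma}\label{lem:geo}
Fix a flag and block sizes $k<k'$, and put $\alpha=k'/k$. Let $S\succeq0$ have its range inside that of an isometry $V\in\mathbb C^{m\times r}$, and define $\nu_k,\nu_{k'}$ as in Lemma \ref{lem:flag}. Let $T\in\mathcal C_k$ satisfy $\|T-\cD_kS\|_2\le e$, and let $Q$ be the range projector of $T$. Put $\eps=10\sqrt\alpha\,e$ and
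\[
\cV=\{X\in\BB_{k'}:\ X\succeq0,\ \|\cD_kX-T\|_2\le e\}.
\]
There is a subspace $\LL\subset\BB_{k'}$ such that
\begin{align}
\dist^2(X-\cD_{k'}S,\LL)&\le\eps^2+2\eps\|X-\cD_{k'}S\|_2,&&X\in\cV,\label{eq:geo1}\\
\|\Pi_\LL E_a\|_2^2&\le\|QE_aQ\|_2^2+\tfrac2m(4\nu_k+\alpha\nu_{k'}),&&a\in G_{k'}^\perp.\label{eq:geo2}
\end{align}
\end{lemma}

The subspace $\LL$ depends on the unknown state. The second lemma shows that its existence is enough. The number of coordinates read does not depend on the ratio of the diameter of $\cV$ to $\eps$.

\begin{lemma}\label{lem:loc}
Let a compact set $\cV\subset\mathbb R^M$ and numbers $\eps>0$, $\ell_1,\dots,\ell_M\ge0$, $d\ge1\vee\sum_a\ell_a$, $H\ge2$ and $\beta\in(0,1]$ be known. Let $s\in\cV$, $y\in\mathbb R^M$ and a subspace $\LL$ be unknown. Suppose that $|y-s|\le\eps$, that $(\Pi_\LL)_{aa}\le\ell_a$ for all $a$, and that
\begin{equation}\label{eq:loc}
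\dist^2(v-s,\LL)\le\eps^2+2\eps|v-s|\qquad\text{for all }v\in\cV .
\end{equation}
Then a randomized procedure that reads, in expectation, at most
\[
C\Big(\beta M+\frac d{H\beta}+Hd\log\frac H\beta\Big)
\]
distinct coordinates of $y$ returns $\hat s$ with $\PP(|\hat s-s|>100\eps)\le CH^{-1}\log(H/\beta)$.
\end{lemma}

\paragraph{Normalization.}
Average the answers to $\lfloor n/(C_0mr)\rfloor$ identical queries and regard them as one query. We may then make $C_0mr$ queries, each of variance at most $2C_0r\tau^2/m^2$. Divide $\rho$ and all answers by $\delta+\sqrt{2C_0}\,\tau$. The unit trace will not be used again. Let $S$ be the spectral truncation of $\rho$ to its $r$ largest eigenvalues, and let $V$ consist of the corresponding eigenvectors. We now have
\begin{equation}\label{eq:norm}
\rho\succeq S\succeq0,\qquad \|\rho-S\|_p\le r^{1/p}\quad(1\le p\le\infty),\qquad \sigma^2\le r/m^2 .
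\end{equation}
It suffices to obtain the error $C(p\wedge\log_22r)r^{1/p}$ under \eqref{eq:norm} with $O(mr)$ queries. The implied constant then defines $C_0$.

\paragraph{Levels.}
Let $\kappa_*\ge2^{110}$ be a large absolute constant, and let $k_0$ be the smallest power of two with $k_0\ge\kappa_*r$. Assume $k_0<m$; the other case is treated in the conclusion of the proof. Put $\kappa_j=k_j/r$, let $A_j$ be the largest power of two not exceeding $\kappa_j^{1/10}$, and set $k_{j+1}=m\wedge A_jk_j$. Stop at $k_J=m$. For $j<J$,
\begin{equation}\label{eq:growth}
A_j^{10}\le\kappa_j\le A_j^{11},\qquad A_j\ge\kappa_*^{(12/11)^j/11},\qquad A_j^8\ge4^{j+1}.
\end{equation}
Set $A_{-1}=1$.

\begin{lemma}\label{lem:chain}
Assume \eqref{eq:norm}. Given a flag and matrices $T_j\in\BB_{k_j}$, $0\le j\le J$, a procedure with $O(mr)$ queries returns a projector $U$ of rank at most $2r$ such that, for every $2\le q<\infty$,
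\[
\E\|U^\perp\rho U^\perp\|_q\le C\sqrt q\,r^{1/q}\sum_{j=0}^J(j+1)\,g_j\,A_{j-1}^{-1/q},\qquad
g_j:=1+\frac{\|T_j-\cD_{k_j}\rho\|_2}{\sqrt{rk_j/m}} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The scheme stops and outputs $0$ if an instruction cannot be carried out or a query budget is exceeded. Each step uses fresh queries and fresh randomness. Each will fail with probability at most $1/40$, given that the earlier steps succeeded.

\medskip\noindent\emph{Step 1: the diagonal blocks.}
Draw a random flag. In this step each index is queried at most once. We may therefore imagine that one answer $Y_a$ for every index has been generated in advance, independently of the flag. Put $Y=\sum_aY_aE_a$. By Lemma \ref{lem:flag} and \eqref{eq:norm}, both $\|\cD_k(Y-S)\|_2^2$ and $\|\cD_k(\rho-S)\|_2^2$ have expectation at most $3rk/m$ when $k\ge r$. Set
\[
e_j=C_1\,2000^j\sqrt{rk_j/m}.
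\]
If $C_1$ and $\kappa_*$ are large, Markov's inequality, Lemma \ref{lem:flag} and \eqref{eq:growth} show that, with probability at least $0.99$,
\begin{align}
\|\cD_{k_j}(Y-S)\|_2\vee\|\cD_{k_j}(\rho-S)\|_2&\le e_j/200,&&0\le j\le J,\label{eq:ev1}\\
4\nu_{k_j}+(k_{j+1}/k_j)\nu_{k_{j+1}}&\le A_jm/\kappa_j^2,&&0\le j<J.\label{eq:ev2}
\end{align}
Fix a flag and a matrix $Y$ with these properties. We construct $T_j\in\mathcal C_{k_j}$ such that
\begin{equation}\label{eq:ind}
\|T_j-\cD_{k_j}S\|_2\le e_j .
\end{equation}
Query all $mk_0=O(mr)$ coordinates of $\BB_{k_0}$, and let $T_0$ be a nearest point to $\cD_{k_0}Y$ in $\mathcal C_{k_0}$. Since $\cD_{k_0}S\in\mathcal C_{k_0}$, \eqref{eq:ind} holds for $j=0$.

Suppose that $T_j$ satisfies \eqref{eq:ind}, and write $A=A_j$, $\kappa=\kappa_j$. Apply Lemma \ref{lem:geo} with $k=k_j$, $k'=k_{j+1}$, $T=T_j$ and $e=e_j$. Then $\eps=e_{j+1}/200$. Identify $\BB_{k'}$ with $\mathbb R^M$ through the Pauli basis, where $M=mk'\le A\kappa mr$. The set $\cV$ is known and compact. By \eqref{eq:dim}, \eqref{eq:ev1} and \eqref{eq:ev2}, the hypotheses of Lemma \ref{lem:loc} hold with
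\[
s=\cD_{k'}S,\qquad y=\cD_{k'}Y,\qquad \ell_a=\|QE_aQ\|_2^2+\frac{2A}{\kappa^2},\qquad d=\frac{3A^2mr}\kappa .
\]
Choose $H=A^5$ and $\beta=1/(A^2\kappa)$. By \eqref{eq:growth}, the expected number of queries is at most $Cmr/A$ and the failure probability is at most $C/A$. Give this level a budget of $mr/\sqrt A$ queries, which is exceeded with probability at most $C/\sqrt A$. Let $T_{j+1}$ be a nearest point to $\hat s$ in $\mathcal C_{k'}$. On success its error is at most $200\eps=e_{j+1}$.

The sum $\sum_{j<J}A_j^{-1/2}$ is as small as we wish when $\kappa_*$ is large. Hence Step 1 uses $O(mr)$ queries and achieves \eqref{eq:ev1} and \eqref{eq:ind} for all $j$, except with probability $1/40$.

\medskip\noindent\emph{Step 2: the range.}
Apply Lemma \ref{lem:chain} to these matrices $T_j$, with $q=2$. Here $g_j\lesssim2000^j$, and $\sum_j(j+1)2000^jA_{j-1}^{-1/2}\lesssim1$ by \eqref{eq:growth}. Except with probability $1/40$, we obtain a projector $U$ of rank at most $2r$ with $\|U^\perp\rho U^\perp\|_2\lesssim\sqrt r$.

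\medskip\noindent\emph{Step 3: the Hilbert--Schmidt norm.}
We use least squares on a random part of a partition, as in \cite{DC}. Since $\|\mathcal P_UE_a\|_2^2\le4r/m$, Lemma \ref{lem:part}(a) partitions the $m^2$ indices into $N\asymp m/r$ sets $\Omega$ such that $\|X\|_2^2\lesssim N\sum_{a\in\Omega}\langle X,E_a\rangle^2$ on the range of $\mathcal P_U$. Query a uniformly chosen part $\Omega$. Its expected size is $m^2/N\lesssim mr$. Let $\tilde X$ be the least squares fit to the answers $Y'_a$ within the range of $\mathcal P_U$. Then
\[
\E\|\tilde X-\mathcal P_U\rho\|_2^2\lesssim N\,\E\sum_{a\in\Omega}\big(Y_a'-\langle\mathcal P_U\rho,E_a\rangle\big)^2\le\|U^\perp\rho U^\perp\|_2^2+m^2\sigma^2\lesssim r .
\]
Let $\tilde S$ be a nearest Hermitian matrix of rank at most $r$ to $\tilde X$. Except with probability $1/40$, we have used $O(mr)$ queries and $\|\tilde S-S\|_2\le2\|\tilde X-S\|_2\lesssim\sqrt r$. Since $\tilde S-S$ has rank at most $2r$, it follows that
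\begin{equation}\label{eq:pilot}
\|\tilde S-\rho\|_2\lesssim\sqrt r,\qquad|\tr(\tilde S-\rho)|\lesssim r .
\end{equation}

\medskip\noindent\emph{Step 4: the other norms.}
Draw a new random flag and apply Lemma \ref{lem:chain} with $T_j=\cD_{k_j}\tilde S$. By Lemma \ref{lem:flag} and \eqref{eq:pilot}, now $\E g_j\lesssim1$. By \eqref{eq:growth}, $\sum_j(j+1)A_{j-1}^{-1/q}\lesssim\log^2q$. The new projector $U$ therefore satisfies $\E\|U^\perp\rho U^\perp\|_q\lesssim\sqrt q\,(\log^2q)\,r^{1/q}$.

Let $\hat\rho$ be the estimator of Lemma \ref{lem:samp} with $k=m$, $\Phi=\mathcal P_U$, $T=\tilde S$, uniform $\pi$ and $N=mr$. Since $\|\mathcal P_UE_a\|_q\le2(2r)^{1/q}/\sqrt m$, that lemma gives $\E\|\hat\rho-\mathcal P_U\rho\|_q^2\lesssim q\,r^{2/q}$. Consequently,
\begin{equation}\label{eq:final}
\rank(\hat\rho)\lesssim r,\qquad \E\|\hat\rho-S\|_q\lesssim\sqrt q\,(\log^2q)\,r^{1/q}\quad(2\le q<\infty).
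\end{equation}

\medskip\noindent\emph{Conclusion.}
If $k_0\ge m$, then $m\lesssim r$. We query all $m^2=O(mr)$ indices and output $\hat\rho=Y$. In this case \eqref{eq:final} follows directly from \eqref{eq:type} and \eqref{eq:norm}.

Apply Markov's inequality to \eqref{eq:final} and sum over $q=2,4,8,\dots$. Except with probability $1/40$, we get $\|\hat\rho-S\|_q\le Cq\,r^{1/q}$ for all these $q$. Given $p$, choose such a $q$ between $p\wedge\log_22r$ and twice that number. If $p\le q$, H\"older's inequality and the rank bound give $\|\hat\rho-S\|_p\lesssim q\,r^{1/p}$. If $p>q$, then $q\ge\log_22r$, so $\|\hat\rho-S\|_p\le\|\hat\rho-S\|_q\lesssim q$. Adding $\|\rho-S\|_p\le r^{1/p}$ and undoing the normalization proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $n\ge C_0mr$. The lower bound is Theorem \ref{thm:lower}(i). Theorem \ref{thm:main} with $\delta=0$ gives the term $\tau r^{1/p}$. If $1/r\le\tau\le1$, the same theorem with rank $r'=\lfloor1/\tau\rfloor$ and $\delta=1/r'$ gives $\tau^{1-1/p}$. Any fixed density matrix has error at most $2$.

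Let $n\le mr/16$ and $\eta=\tau+m/n$. If $\tau\le m/n$, the lower bound is Theorem \ref{thm:lower}(ii). Otherwise $\tau r\ge1$, and it follows from part (i). The upper bound is trivial if $C_0\eta>1$. Otherwise put $r'=\lfloor1/(C_0\eta)\rfloor$, so that $n\ge C_0mr'$, and apply Theorem \ref{thm:main} to $\cS_{m,r'}(1/r')=\cS_m$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:geo}}\label{sec:geo}

Write $S'=\cD_{k'}S$, and note that $S'\in\cV$. Below, $x$ denotes a $k$-block and $y=y(x)$ denotes the $k'$-block that contains it. Put $R_x=P_xQ^\perp$.

\emph{Construction of $\LL$.} Intersect the spectral subspace of $\frac mkV^*P_xV$ for eigenvalues at least $1/2$ with that of $\frac m{k'}V^*P_yV$ for eigenvalues at most $2$. Call the result $L_x\subset\mathbb C^r$, and let $s_x$ be its codimension. Counting the excluded eigenvalues gives
\begin{equation}\label{eq:sx}
\sum_xs_x\le4\nu_k+\alpha\nu_{k'} .
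\end{equation}
For $v\in L_x$ we have $|P_yVv|\le2\sqrt\alpha\,|P_xVv|$. Let $F_x$ map $P_xVv$ to $P_yVv$ for $v\in L_x$, and let it vanish on the orthogonal complement of $P_xVL_x$. Then $F_x=P_yF_xP_x$ and $\|F_x\|_\infty\le2\sqrt\alpha$.

Put $Z_x=P_y-F_x^*$. The matrix $Z_x^*V$ vanishes on $L_x$. Hence $S'Z_x=P_ySZ_x$ has rank at most $s_x$. Let $N_x$ be the projector onto $\operatorname{range}(QP_y)\cap\ker(S'Z_x)$. Then $B_x=QP_y-N_x$ is a projector of rank at most $s_x$.

The projectors $R_x$ are orthogonal to each other and to $Q$, and $B_x\preceq Q$. Therefore
\[
\Delta\longmapsto Q\Delta Q+\sum_x(R_x\Delta B_x+B_x\Delta R_x)
\]
is an orthogonal projection in $\BB_{k'}$. Let $\LL$ be its range. Since $\|E_aB_x\|_2^2\le s_x/m$, \eqref{eq:geo2} follows from \eqref{eq:sx}.

\emph{The distance bound.} Let $X\in\cV$ and $\Delta=X-S'$. Then
\begin{equation}\label{eq:dist}
\dist^2(\Delta,\LL)=\|Q^\perp\Delta Q^\perp\|_2^2+2\sum_x\|R_x\Delta N_x\|_2^2 .
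\end{equation}
Put $\epsilon_x=\|R_xXR_x\|_2$ and $d_x=\|P_x\Delta P_x\|_2$. Since $R_xT=0$, we have $\sum_x\epsilon_x^2\le e^2$. Also $\sum_xd_x^2\le4e^2$. For $X\succeq0$ and any matrices $B,B'$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\|B^*XB'\|_2^2\le\|B^*XB\|_2\,\|B'^*XB'\|_2 .
\end{equation}
In particular, $\|Q^\perp XQ^\perp\|_2^2\le\sum_{y(x)=y(x')}\epsilon_x\epsilon_{x'}\le\alpha e^2$. The same bound holds for $S'$. The first term in \eqref{eq:dist} is thus at most $4\alpha e^2$.

Next, $N_x=F_x^*N_x+Z_xN_x$ and $S'Z_xN_x=0$. Hence
\[
R_x\Delta N_x=R_x\Delta P_xF_x^*N_x+R_xXZ_xN_x .
\]
The squared norms of the first terms sum to at most $4\alpha\sum_xd_x^2\le16\alpha e^2$. For the second terms, \eqref{eq:cs} and $XZ_xN_x=\Delta Z_xN_x$ give
\[
\|R_xXZ_xN_x\|_2^2\le\epsilon_x\|Z_x^*\Delta Z_x\|_2\le\epsilon_x\big(\|P_y\Delta\|_2+4\sqrt\alpha\,\|P_x\Delta\|_2+4\alpha d_x\big).
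\]
Since $\sum_x\|P_{y(x)}\Delta\|_2^2=\alpha\|\Delta\|_2^2$, the sum over $x$ is at most $5\sqrt\alpha\,e\|\Delta\|_2+8\alpha e^2$. Altogether, \eqref{eq:dist} is at most $100\alpha e^2+20\sqrt\alpha\,e\|\Delta\|_2$, which is \eqref{eq:geo1}. \qed

\subsection{Proof of Lemma \ref{lem:loc}}\label{sec:loc}

The procedure has three phases.

\medskip\noindent\emph{Phase 1: a random sample leaves few coordinates undetermined.}
Independently for all $a$, put $a$ in $\Omega_1$ with probability $\pi_a=1\wedge(H\ell_a+\beta)$, and independently put $a$ in $\Omega_2$ with probability $\beta$. Read $\Omega_0=\Omega_1\cup\Omega_2$. Its expected size is at most $Hd+2\beta M$.

For the analysis, let $u_a$ be the projection of the $a$th coordinate vector onto $\LL$. Define operators on $\LL$ by
\[
\Sigma_1=\sum_{a\in\Omega_1}\frac{u_au_a^\top}{\pi_a},\qquad \Sigma_2=\frac1H\sum_{a\in\Omega_2}u_au_a^\top,\qquad \Sigma=\Sigma_1+\Sigma_2 .
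\]
We have $\dim\LL\le d$ and $\E\|\Sigma_1-I\|_2^2=\sum_a(\pi_a^{-1}-1)|u_a|^4\le d/H$. Let
\[
F=\{a:\ u_au_a^\top\not\preceq H\Sigma\}.
\]
This set is not known to the procedure. We bound its size by a leave-one-out argument in the manner of \cite{CLMMPS}.

Let $\Sigma^{(a)}$ be $\Sigma$ with the term of $\Sigma_2$ indexed by $a$ removed, if it is present. The event $\mathcal F_a=\{u_au_a^\top\not\preceq H\Sigma^{(a)}\}$ contains $\{a\in F\}$ and is independent of $\{a\in\Omega_2\}$. If $\mathcal F_a$ occurs and $a\in\Omega_2$, some $v$ satisfies $H\langle v,\Sigma v\rangle<2\langle u_a,v\rangle^2$. Since $u_a$ is then in the range of $\Sigma$, this implies $\langle u_a,\Sigma^+u_a\rangle>H/2$, where $\Sigma^+$ is the pseudoinverse. Summing over $a$ gives $\beta\,\E|F|\le2\,\E\tr(\Sigma^+\Sigma_2)$.

Evaluate this trace in an eigenbasis of $\Sigma$. At most $4\|\Sigma_1-I\|_2^2$ eigenvalues are below $1/2$, and each contributes at most $1$. Every other eigenvalue contributes at most $2/H$, because $\Sigma_2\preceq I/H$. Therefore
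\begin{equation}\label{eq:F}
\E|F|\le\frac{12d}{H\beta}.
\end{equation}
Put $\Gamma=2H/\beta$. For $a\notin F$ and $t\in\LL$, we have $t_a^2\le H\langle t,\Sigma t\rangle\le\Gamma|t_{\Omega_0}|^2$. Thus $t_a$ is a linear function of $t_{\Omega_0}$ of norm at most $\sqrt\Gamma$. Hence there is a matrix $\Lambda$ with
\begin{equation}\label{eq:Lambda}
t_{F^c}=\Lambda t_{\Omega_0}\quad(t\in\LL),\qquad\|\Lambda\|_2^2\le\Gamma M .
\end{equation}

\medskip\noindent\emph{Phase 2: reduction of the error to $L_0\eps$.}
Let $L_0=C_2\Gamma^{10}$ with a large absolute constant $C_2$. Let $\Omega\supset\Omega_0$ be the set read so far, and put
\[
\cV_\Omega=\{v\in\cV:|(v-y)_\Omega|\le\eps\}.
\]
This set is known and contains $s$. As long as its diameter $R$ exceeds $L_0\eps$, perform the following round.

Put $h=\lceil(R/\eps)^{1/10}\rceil$ and $\omega=6h\sqrt{\Gamma\eps R}$. For an integer $i\ge1$, call a set $B$ of coordinates \emph{$i$-admissible} if all vectors $v_{B^c}$, $v\in\cV_\Omega$, lie within distance $i\omega$ of one affine subspace of dimension at most $iM/h^2$.

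The set $F$ is $1$-admissible. Indeed, by \eqref{eq:loc}, every $v\in\cV_\Omega$ can be written as $v=s+t+z$ with $t\in\LL$ and $|z|\le\sqrt{3\eps R}$. Then $|t_{\Omega_0}|\le2\eps+|z|\le4\sqrt{\eps R}$, and
\[
v_{F^c}=s_{F^c}+\Lambda t_{\Omega_0}+z_{F^c}.
\]
By \eqref{eq:Lambda}, at most $M/h^2$ singular values of $\Lambda$ exceed $h\sqrt\Gamma$. The vector $v_{F^c}-s_{F^c}$ is within $\omega$ of the span of the corresponding left singular vectors.

If $B$ is $i$-admissible, then $B\cap F$ is $(i+1)$-admissible, because
\[
v_{(B\cap F)^c}=v_{B^c}+(v_{F^c})_B .
\]
Let $f(i)$ be the smallest size of an $i$-admissible set. This function is known and nonincreasing, and it takes values in $[0,M]$. Choose $i\le h$ with $f(i)-f(i+1)\le M/h$, and choose an $i$-admissible set $B$ of size $f(i)$. Since $|B\cap F|\ge f(i+1)$,
\begin{equation}\label{eq:outside}
|B\setminus F|\le M/h .
\end{equation}
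Let $\mathbb W$ be the direction space of an affine subspace that witnesses the admissibility of $B$. Its dimension is at most $M/h$. Lemma \ref{lem:part}(b) gives a set $B'$ with $|B'|\lesssim M/h$ and $|w|\lesssim\sqrt h\,|w_{B'}|$ on $\mathbb W$. Read $B\cup B'$. This ends the round.

Let $v,v'\in\cV_{\Omega\cup B\cup B'}$. Then $|(v-v')_{B\cup B'}|\le2\eps$, and $(v-v')_{B^c}=w+z$ with $w\in\mathbb W$ and $|z|\le2h\omega$. Hence $|w_{B'}|\le2\eps+2h\omega$, and
\[
|v-v'|\le Ch^{3/2}\omega\le C\sqrt\Gamma\,(\eps/R)^{1/4}R\le R/2
\]
if $C_2$ is large. Each round thus at least halves the diameter, and the phase terminates.

The set $F$ is the same in all rounds. By \eqref{eq:outside}, a round reads at most $CM(\eps/R)^{1/10}$ coordinates outside $F$. These numbers are dominated by a geometric series with sum at most $CML_0^{-1/10}\le C\beta M$. So Phase 2 reads at most $|F|+C\beta M$ distinct coordinates, however many rounds it takes.

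\medskip\noindent\emph{Phase 3: reduction of the error to $100\eps$.}
We maintain a point $\hat s$ and a number $R$ with $|\hat s-s|\le R$. Start with any $\hat s\in\cV_\Omega$ and $R=L_0\eps$. While $R>100\eps$, proceed as follows.

Choose an affine subspace $z+\mathbb W$, with $z\perp\mathbb W$ and $\dim\mathbb W\le d$, that is within $\sqrt{5\eps R}$ of every $v\in\cV$ satisfying $|v-\hat s|\le R$. By \eqref{eq:loc}, $s+\LL$ is such a subspace, so a choice exists. Let $w_a$ be the projection of the $a$th coordinate vector onto $\mathbb W$. Draw $N=\lceil Hd\rceil$ independent indices $a_i$ with probabilities $\pi'_a=|w_a|^2/\dim\mathbb W$, read them, and put
\[
\hat s^+=z+\Pi_{\mathbb W}\hat s+\frac1N\sum_{i=1}^N\frac{(y-\hat s)_{a_i}}{\pi'_{a_i}}\,w_{a_i}.
\]
If $\mathbb W=\{0\}$, put $\hat s^+=z$. The mean of $\hat s^+$ is $z+\Pi_{\mathbb W}y$, which is within $\sqrt{5\eps R}+\eps\le R/4$ of $s$. Its total variance is at most $d|y-\hat s|^2/N\le4R^2/H$. Thus $|\hat s^+-s|\le R/2$, except with probability $64/H$. Replace $(\hat s,R)$ by $(\hat s^+,R/2)$.

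There are $O(\log(H/\beta))$ repetitions. A union bound gives the failure probability. Adding the costs of the three phases and using \eqref{eq:F} gives the bound on the number of coordinates. \qed

\subsection{Proof of Lemma \ref{lem:chain}}\label{sec:chain}

Put $r_j=2^{j+1}r$ for $j<J$, and $r_J=2r$. We construct projectors $I=U_{-1}\succeq U_0\succeq\dots\succeq U_J=U$, where $U_j\in\BB_{k_j}$ has rank at most $r_j$ in each $k_j$-block.

\emph{The procedure.} At level $j$, let $\Phi(X)=U_{j-1}XU_{j-1}$ on $\BB_{k_j}$. For $a\in G_{k_j}^\perp$ put $w_a=\|\Phi(W_a)\|_2^2$, and let $\bar w$ be the average of these $mk_j$ numbers. Apply Lemma \ref{lem:samp} with
\[
T=T_j,\qquad \pi_a=\frac{1+w_a/\bar w}{2mk_j},\qquad N=N_j=\Big\lceil\frac{mr}{(j+1)^2}\Big\rceil .
\]
This gives $\hat\Phi=\Phi(\cD_{k_j}\rho)+\zeta_j$. In each $k_j$-block $x$, regard $\hat\Phi$ as an operator on the range of $U_{j-1}P_x$. Keep the eigenvectors of its $r_j$ largest eigenvalues, or all of them if there are fewer. Let $U_j$ be the projector onto the span of the vectors kept. The total number of queries is $\sum_jN_j=O(mr)$.

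\emph{The sampling error.} Since $\|\Phi(W_a)\|_\infty\le1$ and $q\ge2$,
\[
\|\Phi(E_a)\|_q^2\le\frac{w_a^{2/q}}m\le\frac{\bar w^{2/q}}m\Big(1+\frac{w_a}{\bar w}\Big)=2k_j\bar w^{2/q}\pi_a .
\]
For $j\ge1$, \eqref{eq:dim} gives $\bar w\le m(r_{j-1}/k_{j-1})^2$. By \eqref{eq:growth}, it follows that $k_j\bar w/m\le4^jA_{j-1}r/\kappa_{j-1}\le r/A_{j-1}$. For $j=0$ we have $k_0\bar w/m=k_0\lesssim r$. Apply H\"older's inequality over the blocks, and then Lemma \ref{lem:samp} conditionally on the earlier levels. We obtain
\begin{equation}\label{eq:zeta}
\E\sum_x\|P_x\zeta_j\|_q\le\Big(\frac m{k_j}\Big)^{1-1/q}\E\|\zeta_j\|_q
\lesssim g_j\sqrt{\frac{qmr}{N_j}}\Big(\frac r{A_{j-1}}\Big)^{1/q}.
\end{equation}

\emph{The discarded part.} Put $R_{j,x}=P_x(U_{j-1}-U_j)$ and $t_x=\tr(P_x(\rho-S))$, so that $\sum_xt_x\le r$. The block $P_x\Phi(\cD_{k_j}\rho)$ is the sum of two positive semidefinite matrices, one of rank at most $r$ and one of trace at most $t_x$. By Weyl's inequality, its eigenvalues beyond the first $r_j$ have sum at most $t_x$ and maximum at most $t_x/(r_j-r)$. Their $\ell_q$-norm is therefore at most $t_x(r_j-r)^{1/q-1}$.

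The Lidskii--Mirsky inequality \cite{Bhatia} states that the ordered eigenvalues of two Hermitian matrices differ in $\ell_q$-norm by at most the Schatten $q$-norm of their difference. Since $R_{j,x}\hat\Phi R_{j,x}$ carries exactly the discarded eigenvalues of $\hat\Phi$ in the block $x$,
\[
\|R_{j,x}\rho R_{j,x}\|_q\le\|R_{j,x}\hat\Phi R_{j,x}\|_q+\|P_x\zeta_j\|_q\le t_x(r_j-r)^{1/q-1}+2\|P_x\zeta_j\|_q .
\]
Finally, $U^\perp=\sum_{j,x}R_{j,x}$. Because $\rho\succeq0$, we have $\|P\rho P\|_q=\|\rho^{1/2}P\rho^{1/2}\|_q$ for every projector $P$. The triangle inequality now yields
\[
\|U^\perp\rho U^\perp\|_q\le\sum_{j,x}\|R_{j,x}\rho R_{j,x}\|_q\le Cr^{1/q}+2\sum_{j,x}\|P_x\zeta_j\|_q .
\]
Taking expectations and using \eqref{eq:zeta} completes the proof. \qed

\end{document}
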